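# Adversarial Task Allocation: A Faster Exact Algorithm for Identical Tasks and Approximation Schemes against Few Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who hands tasks to workers of differing reliability may lose some of those workers to an attacker. Hajaj and Vorobeychik modeled this as a zero-sum game with $n$ workers of proficiency at least $1/2$, $m$ binary labeling tasks, and an attacker who disables $\tau$ workers. For homogeneous tasks and a budget of $m$ assignments, they compute an optimal deterministic allocation in time $O(n^2m\tau)$. For heterogeneous tasks it can pay to put several workers on one task, and for this case they give only a heuristic.

We solve the homogeneous problem with $O((n+m)\log^3 n)$ arithmetic operations, for any $\tau$ and any worker capacities. We also show that it is NP-hard when $m$ is written in binary, even for $\tau=1$. For heterogeneous tasks, with fixed $\tau$, no capacities, and optimal aggregation of independent labels, we give efficient polynomial-time approximation schemes for both randomized and deterministic allocation. They allow any budget and any number of workers per task. In the same setting with $\tau=1$, randomization gains the requester at most four times the largest task utility.

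## 1 Introduction

Crowdsourcing platforms and distributed systems would like to send all of their work to their most reliable workers. An attacker who can take workers offline makes this a poor plan. The requester must then spread the work over weaker workers, or pay to have important tasks done more than once.

Hajaj and Vorobeychik [1] formulated this trade-off as a Stackelberg game in which one worker is attacked. The attacker sees either the requester's randomized policy or the realized assignment. For homogeneous tasks they find an optimal randomized policy in linear time and an optimal deterministic assignment in time $O(n^2m)$. For heterogeneous tasks they allow only one worker per task, prove that the deterministic problem is then strongly NP-hard, and leave the unrestricted problem open. Their later paper [2] adds capacities and $\tau$ attacked workers. It gives an $O(n^2m\tau)$ algorithm for homogeneous tasks and a greedy heuristic, without a guarantee, for the unrestricted heterogeneous problem. To our knowledge these are the best previous results for this game.

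We begin with homogeneous tasks. We reduce the running time to $O((n+m)\log^3 n)$ operations, with capacities and any $\tau$ (Theorem 1). Like the earlier bounds, this is only pseudo-polynomial, because $m$ identical tasks can be described with $\log m$ bits. We show that this is unavoidable unless P = NP, even with one attacked worker and no capacities (Theorem 2).

We then remove the restriction of one worker per task for heterogeneous tasks. Here we assume that workers have no capacities, as in [1], that attacked workers return no label, and that the surviving labels are aggregated optimally. For every fixed $\tau$ we compute a $(1-\varepsilon)$-optimal strategy, under either attack model, in time $f(\varepsilon)$ times a fixed polynomial (Theorems 3 and 4). For deterministic strategies $f$ cannot be polynomial unless P = NP. Finally, the experiments in [1] found little difference between the two attack models. For $\tau=1$ we prove that the difference is at most four times the largest task utility (Theorem 5).

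**Related Work.** The closest model after [1, 2] is that of Schwartz and Tokekar [3]. Their agents are identical and take one task each. For adversarial failures they prove hardness and evaluate a heuristic. Choosing a jury of unequal workers for a single task, with no attacker, is studied in [4, 5]. Efficient approximation schemes are known for load balancing on related machines [6], but there each job goes to one machine.

Our hardness proof encodes truth assignments by residues, following Stockmeyer and Meyer [7]. It is inspired by the work of Eisenbrand and Rothvoß [8], who derive the hardness of optimizing sums of rounded linear terms from Diophantine approximation. The added difficulty here is that a single number, the proficiency, fixes both the period and the weight of a term.

Our algorithms use three standard tools: the threshold formula for a sum of largest terms [9], whose dual form also appears in [2]; enumeration of large items followed by linear programming [10]; and iterated rounding in the style of Beck and Fiala [11]. The main new ingredients for heterogeneous tasks are Propositions 4 and 5.

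## 2 Model

The workers are $W=\{1,\dots,n\}$, with rational proficiencies $1\ge p_1\ge\dots\ge p_n\ge 1/2$. We write $W^k=\{1,\dots,\min(k,n)\}$. The $m$ tasks have rational utilities $u_1\ge\dots\ge u_m\ge0$. Each task has a uniformly random binary label. Worker $w$ reports it correctly with probability $p_w$, independently of the others.

An *assignment* $s$ gives each task $t$ a possibly empty *jury* $S_t\subseteq W$, subject to the budget $\sum_t|S_t|\le B$. An *attack* is a set $A$ of at most $\tau$ workers, where $1\le\tau<n$. Attacked workers return nothing. The model of [1] has $B=m$ and $\tau=1$.

The aggregation rule is left open in [1], and we let the requester (the *defender*) use the best one. For $S\neq\emptyset$, let $q(S)$ be the largest probability with which any rule recovers the label from the reports of $S$. Let $q(\emptyset)=0$. The maximum is attained by weighted majority with weights $\log(p_w/(1-p_w))$ [12], and randomized rules do no better. We break ties by following the best member. Note that $q(\{w\})=p_w$, and $q(S)\ge1/2$ for nonempty $S$.

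The defender's utility is
$$u(s,A)=\sum_t u_t\,q(S_t\setminus A).$$
A *policy* is a distribution over assignments, each of which respects the budget. Its *value* is $\min_A\mathbb E\,u(s,A)$. We write $\mathrm{OPT}_{\rm rand}$ for the best value of a policy and $\mathrm{OPT}_{\rm det}$ for the best value of a single assignment. These are the Stackelberg values when the attacker sees the policy and the realized assignment, respectively.

## 3 Homogeneous tasks

In this section all $u_t=1$ and $B=m$. As in [2], worker $i$ may have a capacity $c_i\in\{1,\dots,m\}$.

One worker per task suffices [1, 2]. Indeed, $q(S)\le\sum_{w\in S}p_w$, so spreading the members of a jury over separate tasks is at least as good against every attack. An assignment is therefore an integer vector $s$ with $0\le s_i\le c_i$ and $\sum_i s_i\le m$. Its value $F(s)$ is the sum of the $n-\tau$ smallest *loads* $p_is_i$. We have
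$$F(s)=\max_{\gamma\ge0}\Big(\sum_i\min(p_is_i,\gamma)-\tau\gamma\Big).\tag{1}$$
To see this, note that the $\tau$ largest loads contribute at most $\tau\gamma$ to the sum and the others at most $F(s)$. Both bounds are tight when $\gamma$ is the $(\tau+1)$st largest load.

### 3.1 Deterministic strategy

Fix a level $\gamma$ and put $a_i(\gamma)=\min(c_i,\lfloor\gamma/p_i\rfloor)$. Worker $i$ has $a_i(\gamma)$ *full increments* of size $p_i$. If $a_i(\gamma)<c_i$, it also has one *partial increment* of size $\gamma-a_i(\gamma)p_i$. Let $\Phi(\gamma)$ be the sum of the $m$ largest increments, padding with zeros if necessary.

**Proposition 1.** *The function $\Phi$ is continuous, and $\mathrm{OPT}_{\rm det}=\max_{\gamma\ge0}(\Phi(\gamma)-\tau\gamma)$. Given $\gamma$, an assignment of value at least $\Phi(\gamma)-\tau\gamma$ can be found with $O(n\log n)$ operations.*

*Proof.* The successive differences of $j\mapsto\min(jp_i,\gamma)$ on $\{0,\dots,c_i\}$ are the increments of worker $i$ in nonincreasing order, followed by zeros. Hence $\Phi(\gamma)=\max_s\sum_i\min(p_is_i,\gamma)$, which is continuous. A maximizer is found by sorting the at most $2n$ increment sizes, with their multiplicities. Now apply (1). ∎

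Algorithm 1 sweeps $\gamma$ upward. It discards a worker once the more proficient workers can absorb all the tasks.

> **Algorithm 1** (Homogeneous assignment)
>
> 1. Set every counter $a_i$ to $0$, make every worker active, and record the level $0$ with score $0$.
> 2. While some worker is active:
>    - Let $\gamma$ be the least value of $(a_i+1)p_i$ over active workers $i$.
>    - Process the active workers attaining $\gamma$ in increasing order of $i$. If $a_1+\dots+a_{i-1}\ge m$, deactivate $i$. Otherwise increase $a_i$ by one, and deactivate $i$ if now $a_i=c_i$.
>    - Record $\gamma$ with score $\Phi(\gamma)-\tau\gamma$.
> 3. Apply Proposition 1 to the recorded level of highest score.

**Theorem 1.** *For homogeneous tasks with $B=m$, any $\tau$ and any capacities, Algorithm 1 finds an optimal deterministic assignment with $O(n\log^2n+m\log^3n)$ arithmetic operations.*

*Proof.* The *stored* increments are $a_i$ copies of $p_i$ for each worker, together with $\gamma-a_ip_i$ for each active worker. Consider any $\gamma$ from one recorded level up to, but excluding, the next. Active workers and workers at capacity have all their increments stored. Any other worker $i$ has only some stored. Its missing increments are at most $p_i$, while at least $m$ stored increments are at least $p_i$. So $\Phi(\gamma)$ is the sum of the $m$ largest stored increments.

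Between consecutive recorded levels, $\Phi$ is therefore a maximum of affine functions. By convexity and continuity, $\Phi(\gamma)-\tau\gamma$ is maximized at an endpoint of the interval. After the last recorded level no worker is active, and $\Phi$ is constant. Proposition 1 now gives optimality.

Next we count the counter increases. Fix $2\le j\le m$, and let $i_1<\dots<i_r$ be the workers whose counters ever reach $j$. The counter of $i_r$ reaches $j$ at level $jp_{i_r}\ge j/2$. Each of the other $r-1$ counters reaches $\lfloor j/2\rfloor$ at a level of at most $j/2$, and hence earlier, since ties are processed by index. Worker $i_r$ passed the test, so $(r-1)\lfloor j/2\rfloor<m$. Thus $r\le1+3m/j\le4m/j$. The total number of increases is at most
$$n+\sum_{j=2}^m\min(n,4m/j)=O(n+m\log n),$$
and there are $n$ deactivations.

It remains to implement a step. A heap gives the next level. A balanced tree ordered by index stores subtree sums of $a_i$ and $a_ip_i$. A second tree holds the active workers ordered by $a_ip_i$, with subtree sizes and sums. An update or a test takes $O(\log n)$ operations. So does computing the sum of the $k$ largest stored partial increments and the $m-k$ largest stored full increments, with both lists padded by zeros. This sum is concave in $k\in\{0,\dots,\min(n,m)\}$, and its maximum is $\Phi(\gamma)$. Binary search finds it with $O(\log^2 n)$ operations. ∎

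When $m$ is very large, a few levels give a good approximation.

**Proposition 2.** *In the setting of Theorem 1, for $0<\varepsilon<1$, an assignment of value at least $(1-\varepsilon)\mathrm{OPT}_{\rm det}$ can be found with $O(\varepsilon^{-1}n\log n\log 2m)$ operations.*

*Proof.* Apply Proposition 1 to each level $(1+\varepsilon)^j/2\le m$, $j\ge 0$, and keep the best result. If $\mathrm{OPT}_{\rm det}>0$, the $(\tau+1)$st largest load $\gamma^*$ of an optimal assignment lies in $[1/2,m]$. Some level $\gamma$ that we try lies in $[\gamma^*/(1+\varepsilon),\gamma^*]$. For this assignment and level, the expression in (1) is at least $\mathrm{OPT}_{\rm det}/(1+\varepsilon)$. ∎

### 3.2 Hardness

We now show that an exact algorithm cannot depend polynomially on $\log m$ unless P = NP.

**Theorem 2.** *For homogeneous tasks with $m$ written in binary, deciding whether $\mathrm{OPT}_{\rm det}$ reaches a given rational number is NP-complete, even for $\tau=1$ and without capacities.*

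*Proof.* The vector $s$ is a certificate. For hardness we reduce from 3-SAT.

Give the variables the first odd primes, and let $M$ be their product. An integer $Q$ sets a variable to true if its prime divides $Q$. Every truth assignment arises in this way. A clause forbids certain residues of $Q$ modulo the product of its primes. We thus obtain pairs $(r_e,d_e)$, $e=1,\dots,E$, with $0\le r_e<d_e$, $d_e\ge3$ and $d_e\mid M$. The formula is satisfiable exactly when some integer $Q$ satisfies
$$Q\not\equiv r_e\pmod{d_e}\quad\text{for all }e.\tag{2}$$
Both $E$ and $d=\max_e d_e$ are polynomially bounded, and we may assume $E\ge1$.

*The instance.* Put
$$k=100E^2d,\qquad L=k^2,\qquad \Gamma=10kLM,\qquad m=k\Gamma .$$
We describe workers $0,1,\dots,k$, not in sorted order, by their rates $\rho_i=1/p_i$. Among workers $1,\dots,k$ there are $k-2E$ *anchors* of rate $1$. The others form one pair for each $e$, with rates
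$$\rho_e^\pm=1\pm\frac1{Ld_e}+\frac{o_e^\pm}{\Gamma},\qquad o_e^\pm=\frac{\mp r_e-2/3}{d_e}\in[-1,1].$$
The sum $P$ of these $k$ rates lies in $[k-E/\Gamma,\,k]$. Worker $0$ has rate $\rho_0=P/(k-1)$.

These choices give $|p_i-1|\le k^{-2}$ for $i\ge1$, and $|p_0-(1-1/k)|\le k^{-2}$. Multiplying all proficiencies by $3/4$ puts them in $[1/2,1]$ and only rescales $F$, so we work with the unscaled numbers. Let $\delta_e=2/(3d_e)$ and $\Lambda=\sum_e(1-2\delta_e)\le E$. The target value is $p_0m-(\Lambda+\frac12)/k$. The construction takes polynomial time.

*The value as a sum of slacks.* Since $F$ is monotone, we may assume $\sum_is_i=m$. Let $\gamma$ be the largest load, and put $\sigma_i=\gamma\rho_i-s_i\ge0$. The choice of $\rho_0$ gives $\sum_{i\ge1}(p_i-p_0)\rho_i=k-p_0P=1$. Hence
$$F(s)=p_0m+\sum_{i\ge1}(p_i-p_0)s_i-\gamma=p_0m-\sum_{i\ge1}(p_i-p_0)\sigma_i .$$
So $s$ reaches the target exactly when
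$$\sum_{i\ge1}\omega_i\sigma_i\le\Lambda+\tfrac12,\qquad\text{where }\ \omega_i=k(p_i-p_0)\in[1-\tfrac2k,\,1+\tfrac2k].\tag{3}$$

*The pairs.* Write $\{x\}$ for the fractional part of $x$. Put $\xi=6E/k$, so that $\xi<1/(6d)$ and $2E\xi\le0.04$. Suppose that
$$\{\gamma\}+|\gamma/\Gamma-1|\le\xi .\tag{4}$$
With $x_e=(\gamma/L-r_e)/d_e$ we have
$$\gamma\rho_e^\pm=\lfloor\gamma\rfloor\pm x_e-\delta_e+\xi_e^\pm,\qquad \xi_e^\pm=\{\gamma\}+o_e^\pm(\gamma/\Gamma-1),\qquad|\xi_e^\pm|\le\xi .$$
The number $-2\delta_e+\xi_e^++\xi_e^-$ lies in $(-1,0)$. Therefore
$$\{\gamma\rho_e^+\}+\{\gamma\rho_e^-\}=\kappa_e-2\delta_e+\xi_e^++\xi_e^-\quad\text{with }\kappa_e\in\{1,2\}.\tag{5}$$
Each shift $-\delta_e+\xi_e^\pm$ lies strictly between $-1/d_e$ and $-1/(2d_e)$. This has two consequences.

- If $x_e$ is at distance at least $1/d_e$ from every integer, then neither shift crosses an integer, and $\kappa_e=1$.
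- If $x_e=z+x'$ with $z$ an integer and $|x'|\le 1/(2d_e)$, then both numbers $\pm x'-\delta_e+\xi_e^\pm$ lie in $(-1,0)$, and $\kappa_e=2$.

*A solution of (2) reaches the target.* Shift the solution $Q$ by a multiple of $M$ so that $\gamma=LQ$ lies in $(\Gamma-LM,\Gamma]$. Put $s_i=\lfloor\gamma\rho_i\rfloor$ for $i\ge1$, and give the remaining tasks to worker $0$. Then
$$0\le k\Gamma-\gamma P\le s_0\le k\Gamma-\gamma P+2E\le\Gamma/10+3E\le\gamma .$$
So $s$ is an assignment. Its largest load is $\gamma$, attained by the anchors, which have zero slack. Condition (4) holds, and (2) gives $\kappa_e=1$ for every $e$. By (5), $\sum_{i\ge1}\sigma_i\le\Lambda+0.04$, which implies (3).

*Reaching the target solves (2).* If (3) holds, then
$$\sum_{i\ge1}\sigma_i\le\frac{\Lambda+1/2}{1-2/k}<\Lambda+\tfrac23\le2E .$$
Every anchor has slack at least $\{\gamma\}$, so $\{\gamma\}\le4E/k$. Counting tasks gives
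$$\gamma(k-1)-2E\le\gamma P-2E\le m\le\gamma(P+\rho_0)\le\gamma k^2/(k-1),$$
so $|\gamma/\Gamma-1|\le2/k$. Thus (4) holds. Since $\sigma_i\ge\{\gamma\rho_i\}$, a single $\kappa_e=2$ in (5) would give $\sum_{i\ge1}\sigma_i\ge\Lambda+0.96$, a contradiction. So no $x_e$ is within $1/(2d_e)$ of an integer, and an integer nearest to $\gamma/L$ satisfies (2). ∎

## 4 Heterogeneous tasks

From now on the utilities, the budget and the jury sizes are arbitrary, and there are no capacities.

At most $B$ juries are nonempty, and moving a jury to an unassigned task of higher utility never hurts. So we may assume $m\le B\le nm$. We also scale the utilities so that $\sum_tu_t=1$. If $B\le\tau$, then $\mathrm{OPT}_{\rm det}=0$ and every assignment is an optimal deterministic one. Apart from this trivial case,
$$\mathrm{OPT}_{\rm rand},\ \mathrm{OPT}_{\rm det}\ \ge\ \frac1{4(\tau+1)}.\tag{6}$$
For the randomized bound, which holds for every $B\ge1$, give all tasks to one uniformly random member of $W^{\tau+1}$. For the deterministic bound, give the jury $W^{\tau+1}$ to the $\min(m,\lfloor B/(\tau+1)\rfloor)\ge m/(2\tau+2)$ most valuable tasks.

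It therefore suffices to achieve a small additive error. We will show that a short list of juries and attacks is enough for this. The first step is a standard monotonicity property (see also [5]).

**Proposition 3.** *If there is an injection from $S$ to $S'$ that does not decrease proficiency, then $q(S)\le q(S')$.*

*Proof.* Ignore the unmatched members of $S'$. Flip each remaining report independently, with the probability that lowers its accuracy to that of its preimage. Then apply the optimal rule for $S$. The case $S=\emptyset$ is trivial. ∎

Let $D_w(S)=q(S)-q(S\setminus\{w\})\ge0$ be the *damage* from losing $w$. The total damage is bounded regardless of the size of the jury.

**Proposition 4.** *For every jury $S$, $\sum_wD_w(S)\le3/2$. Consequently the $j$th most proficient member of $S$ has damage at most $3/(2j)$.*

*Proof.* The case $|S|\le1$ is trivial. Otherwise let $v$ be the best member, and note that $D_v(S)\le1/2$. If $p_v=1$, all other damages are zero. So assume $p_v<1$.

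Let $X_w$ indicate that $w$ errs. The optimal rule is symmetric in the two labels, so the indicator that it errs is a function $f$ of the $X_w$. Put
$$e=\mathbb Ef,\qquad \partial_w=\mathbb E[f\mid X_w=1]-\mathbb E[f\mid X_w=0].$$
If $w$ is lost, we can feed the rule a fair coin in its place. This shows $D_w(S)\le(p_w-\frac12)\partial_w$. Bessel's inequality for the standardized variables $X_w$ gives $\sum_wp_w(1-p_w)\partial_w^2\le e$. Put
$$y_w=\frac{(p_w-1/2)^2}{p_w(1-p_w)},\qquad Y=\sum_{w\in S\setminus\{v\}}y_w .$$
By Cauchy–Schwarz, $\sum_{w\ne v}D_w(S)\le\sqrt{eY}$.

Let $P_0$ and $P_1$ be the distributions of the report vector $l$ under the two labels. Then
$$e=\tfrac12\sum_l\min(P_0(l),P_1(l))\le\tfrac12\sum_l\sqrt{P_0(l)P_1(l)}=\tfrac12\prod_{w\in S}(1+y_w)^{-1/2},$$
where we used $4p_w(1-p_w)=1/(1+y_w)$. Since $y_v$ is the largest of the $y_w$,
$$\prod_{w\in S}(1+y_w)\ge y_vY+\tfrac12\Big(Y^2-\sum_{w\neq v}y_w^2\Big)\ge\tfrac12Y^2 .$$
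Hence $eY\le1/\sqrt2<1$, and the first claim follows. By Proposition 3, losing a better member does at least as much damage as losing a worse one. This gives the second claim. ∎

Fix $\eta\in(0,1)$ with $1/\eta$ an integer, and put
$$\delta=\eta/\tau,\qquad R=\tau+2\tau/\eta,\qquad H=R/\delta,\qquad K=R+H+R(H+1).$$
By Proposition 4, deleting a jury member who is preceded by at least $R-\tau$ other members costs at most $\delta$. Call a jury *small* if it has at most $R$ members. The *menu* $\mathcal J$ consists of the small subsets of $W^K$ and the prefixes $W^k$ with $R<k\le n$.

**Proposition 5.** *Every policy can be converted into one that uses only juries from $\mathcal J$, with a loss in value of at most $5\eta$. The conversion preserves all jury sizes and keeps a deterministic policy deterministic.*

*Proof.* First replace each jury $S$ of size $k>R$ by $W^k$. Fix an attack $A$. Delete the worst members of $S\setminus A$ until $k-\tau$ remain. This costs at most $\tau\delta=\eta$. The remaining members are no better, rank by rank, than the best $k-\tau$ workers outside $A$, and those lie in $W^k\setminus A$. So $q(W^k\setminus A)\ge q(S\setminus A)-\eta$, and the value drops by at most $\eta$. If $n\le K$, we are done.

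Otherwise we must move the small juries into $W^K$. Define the *exposure* of a worker as the expected total utility of the tasks whose jury is small and contains that worker. The exposures sum to at most $R$. Call a worker *heavy* if its exposure exceeds $\delta$, and *light* otherwise. At most $H$ workers are heavy.

Partition the workers outside $W^K$ into groups. Each heavy worker forms its own group. The light workers are packed greedily, and a group is closed as soon as its total exposure exceeds $\delta$. A light group thus has exposure at most $2\delta$. All groups but at most one have exposure above $\delta$, so there are at most $H+1$ groups. By the choice of $K$, we can give the groups disjoint *pools*, each consisting of $R$ light workers from $W^K\setminus W^R$.

In each small jury, replace the members outside $W^K$ one at a time. Each is replaced by a worker from its group's pool who is not yet in the jury. Such a worker exists because the jury has at most $R-1$ other members. No replacement decreases proficiency.

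Now fix an attack $A$ on the new policy. Let $A'$ consist of the members of $A$ that lie in no pool, together with each heavy worker outside $W^K$ whose pool meets $A$. Then $|A'|\le\tau$. We compare the new policy under $A$ with the policy before these replacements under $A'$.

Consider first a prefix jury $W^k$ with $k>R$. We have $A\cap W^R\subseteq A'$. Deleting the members of $A\setminus W^R$ from $W^k\setminus(A\cap W^R)$ costs at most $\delta$ each. Hence $q(W^k\setminus A)\ge q(W^k\setminus A')-\eta$.

Call a task with a small jury *spoiled* if its old jury contains a pool worker in $A$, or a member of a light group whose pool meets $A$. The spoiled tasks have expected total utility at most $\tau(\delta+2\delta)=3\eta$. For an unspoiled task, let $w\notin A'$ be a member of the old jury.

- If $w\in W^K$, it stays in the jury. It is not in $A$: outside the pools this follows from the definition of $A'$, and inside a pool it holds because the task is unspoiled.
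- If $w\notin W^K$, its pool avoids $A$: for heavy $w$ this follows from the definition of $A'$, and for light $w$ it holds because the task is unspoiled. So the replacement of $w$ survives.

By Proposition 3, the unspoiled task loses nothing. The replacements therefore lower the value by at most $4\eta$. ∎

The attacker's options shrink as well. Let $\mathcal A$ be the family of $\tau$-element subsets of $W^K$.

**Proposition 6.** *For every attack $A$ there is $A^*\in\mathcal A$ with $q(S\setminus A^*)\le q(S\setminus A)$ for all $S\in\mathcal J$.*

*Proof.* Suppose $w\in A\setminus W^K$, and exchange it for any $v\in W^K\setminus A$. Every menu jury that contains $w$ also contains $v$, and $p_v\ge p_w$. By Proposition 3, the exchange raises the accuracy of no menu jury. Repeat until the attack lies in $W^K$, then enlarge it to size $\tau$. ∎

Finally, we need to be able to evaluate $q$.

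**Proposition 7.** *The proficiencies can be rounded down within $[1/2,1]$, preserving their order, so that every $q(S)$ decreases by at most $\eta$ and can be computed exactly in time polynomial in $n$ and $1/\eta$.*

*Proof.* Put $\beta=\eta/n$, and let $J$ be the least integer with $(1+\beta)^J\ge1/\beta$. Round the odds $p_w/(1-p_w)$ down to the nearest $(1+\beta)^{j_w}$ with $j_w\in\{0,\dots,J\}$. Each proficiency falls by at most $\beta$. By coupling the reports, the success probability of any rule changes by at most $n\beta=\eta$.

After rounding, let $Z=\sum_{w\in S}\pm j_w$, with the sign $+$ when $w$ is correct. For nonempty $S$ we have $q(S)=\Pr[Z>0]+\frac12\Pr[Z=0]$. The distribution of $Z$ on $\{-nJ,\dots,nJ\}$ is computed by convolution. ∎

In the next two subsections we take $0<\varepsilon\le1/2$ and $\eta=1/\lceil32(\tau+1)/\varepsilon\rceil$. By (6), an additive loss of $8\eta$ is then a relative loss of at most $\varepsilon$. Both algorithms work with the rounded proficiencies. This lowers the optimum by at most $\eta$, and the true value of the output is at least its rounded value. We write $|I|$ for the input length.

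### 4.1 Randomized strategy

**Theorem 3.** *For heterogeneous tasks without capacities, with any budget and any number of workers per task, a policy of value at least $(1-\varepsilon)\mathrm{OPT}_{\rm rand}$ can be computed in time $(\tau/\varepsilon)^{O(\tau^2/\varepsilon)}|I|^{O(1)}$.*

*Proof.* Form a directed graph on the nodes $(t,b)$ with $0\le t\le m$ and $0\le b\le B$. For every $S\in\mathcal J$, join $(t-1,b)$ to $(t,b+|S|)$ by an arc labeled $S$ whenever both nodes exist. The paths from $(0,0)$ to layer $m$ are exactly the assignments from the menu. By path decomposition, unit flows correspond to policies over these assignments.

Let $x_{tS}$ be the total flow on the arcs labeled $S$ that enter layer $t$. Over all unit flows, maximize $z$ subject to
$$z\le\sum_{t,S}u_t\,q(S\setminus A)\,x_{tS}\qquad\text{for all }A\in\mathcal A .$$
By Proposition 6, this linear program gives the best policy over the menu. By Propositions 5 and 7, the loss is at most $6\eta$. The time bound follows from $|\mathcal J|\le(K+1)^R+n$ and $|\mathcal A|\le K^\tau$, where $R=O(\tau^2/\varepsilon)$ and $K=(\tau/\varepsilon)^{O(1)}$. ∎

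### 4.2 Deterministic strategy

A *fractional assignment* is a vector $x\ge0$ with $\sum_Sx_{tS}=1$ for each task $t$ and with cost $\sum_{t,S}|S|x_{tS}\le B$. Put $u(x,A)=\sum_{t,S}u_tq(S\setminus A)x_{tS}$. A task is *split* if it has more than one positive variable.

**Proposition 8.** *Let $x$ be a fractional assignment whose split tasks have utility at most $\bar u$. There is an assignment $s$, using only empty juries and juries in the support of $x$, with $u(s,A)\ge u(x,A)-C\bar u$ in each of the following cases:*

*(a) for all $A\in\mathcal A$, with $C=|\mathcal A|+1$;*

*(b) for all attacks $A$ on one worker, with $C=4$.*

*Given the relevant values of $q$, it can be found in polynomial time.*

*Proof.* Let $m+\nu$ be the current number of positive variables. At most $\nu$ tasks are split. Suppose we must preserve fewer than $m+\nu$ linear functions of these variables, among them the $m$ task sums. Then there is a nonzero direction that preserves them all. We can move along it, with either sign, until a variable becomes zero. Unsplit tasks never change.

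For (a), preserve the task sums, the cost, and $u(x,A)$ for each $A\in\mathcal A$. We can continue until $\nu\le|\mathcal A|+1$. Then give the split tasks empty juries.

For (b), write $u(x,\{w\})=u(x,\emptyset)-g_w(x)$, where $g_w(x)=\sum_{t,S}u_tD_w(S)x_{tS}$. Let $g_w^0$ be the initial value of $g_w(x)$, and put
$$G_w=\sum_{(t,S):\,x_{tS}>0}u_tD_w(S)\ \ge\ g_w(x).$$
Call $w$ *watched* if $G_w>g_w^0+3\bar u$. The support only shrinks, so an unwatched worker stays unwatched. We preserve the task sums, the cost, and $g_w(x)$ for each watched $w$. We choose the sign of each move so that $u(x,\emptyset)$ does not decrease.

A watched worker has $g_w(x)=g_w^0$. Proposition 4 therefore gives
$$\sum_{w\text{ watched}}(G_w-g_w^0)\le\sum_{(t,S):\,x_{tS}>0}u_t(1-x_{tS})\sum_wD_w(S)\le\tfrac32\bar u\nu .$$
So while $\nu\ge2$, fewer than $\nu/2$ workers are watched, and we preserve fewer than $m+1+\nu/2\le m+\nu$ functions. We can thus continue until $\nu\le1$.

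At that point every worker has $g_w(x)\le g_w^0+3\bar u$, and at most one task is split. Giving that task the empty jury loses at most a further $\bar u$ against any attack. ∎

**Theorem 4.** *For heterogeneous tasks without capacities, with any budget and any number of workers per task, an assignment of value at least $(1-\varepsilon)\mathrm{OPT}_{\rm det}$ can be computed in time $2^{(\tau/\varepsilon)^{O(\tau)}}|I|^{O(1)}$. For $\tau=1$ the time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}|I|^{O(1)}$.*

*Proof.* We first thin out the prefixes in the menu. The vector $(\lfloor q(W^k\setminus A)/\eta\rfloor)_{A\in\mathcal A}$ is coordinatewise nondecreasing in $k$, so it takes at most $|\mathcal A|/\eta+1$ values. Among the prefixes with $k>R$, keep only the shortest one for each value. Replacing a prefix by its representative does not raise the cost, and it loses at most $\eta$ in accuracy against each $A\in\mathcal A$. The resulting menu $\mathcal J'$ has at most $(K+1)^R+|\mathcal A|/\eta+1$ members. By Propositions 5–7, some assignment from $\mathcal J'$ has value at least $\mathrm{OPT}_{\rm det}-7\eta$.

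Let $C=4$ if $\tau=1$, and $C=|\mathcal A|+1$ otherwise. Enumerate all choices of juries from $\mathcal J'$ for the $\min(m,C/\eta)$ most valuable tasks. For each choice within the budget, solve the linear program that maximizes $\min_{A\in\mathcal A}u(x,A)$ over its fractional completions from $\mathcal J'$. Every split task has utility at most $\eta/C$, so Proposition 8 rounds the solution with a loss of at most $\eta$. Return the best rounded assignment, evaluating each by Proposition 6.

One of the choices agrees with the best assignment from $\mathcal J'$, so the total loss is at most $8\eta$. There are at most $|\mathcal J'|^{C/\eta}$ choices, which gives both time bounds. ∎

The hardness results in [1, 2] assume one worker per task. The next proposition shows that allowing larger juries does not make the problem easy.

**Proposition 9.** *The deterministic problem with unrestricted juries is strongly NP-hard, even for $\tau=1$ and $B=m$. It has no fully polynomial approximation scheme unless P = NP.*

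*Proof.* We reduce from 3-Partition, which is strongly NP-complete [13]. We are given $3n$ integers in $(Z/4,Z/2)$ with sum $nZ$, where we may assume $n\ge3$. We must decide whether they split into $n$ sets of sum $Z$. Use these integers as utilities, without rescaling. Take $n$ workers of proficiency $1$ and $B=3n$.

Average the defender's utility over the $n$ attacks on one worker. A task contributes $0$, $(1-1/n)u_t$ or $u_t$, according as its jury has zero, one or more members. If all juries are singletons, the average is $(n-1)Z$. Relative to this, a larger jury gains less than $Z/(2n)$, and an empty jury loses more than $(1-1/n)Z/4\ge Z/(2n)$. The budget forces at least as many empty juries as larger ones.

Hence a value of at least $(n-1)Z$ requires all juries to be singletons. The value is then $nZ$ minus the largest load, so it reaches $(n-1)Z$ exactly when all loads equal $Z$. Values are integers of at most $nZ$, so a fully polynomial scheme would solve the polynomially bounded instances exactly. ∎

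### 4.3 Comparison of the two strategies

Proposition 8 also bounds what the defender gains by hiding the assignment.

**Theorem 5.** *For $\tau=1$ and no capacities, with any utilities, any budget and any number of workers per task,*
$$\mathrm{OPT}_{\rm rand}-4u_1\le\mathrm{OPT}_{\rm det}\le\mathrm{OPT}_{\rm rand}.$$

*Proof.* Let $x_{tS}$ be the probability that an optimal policy gives jury $S$ to task $t$. Then $x$ is a fractional assignment, and $u(x,\{w\})\ge\mathrm{OPT}_{\rm rand}$ for every $w$. Apply Proposition 8(b), with the true proficiencies. The upper bound holds because every assignment is a policy. ∎

The bound is tight up to its constant. With two perfect workers, an odd number $m$ of unit tasks and $B=m$, randomization achieves $m/2$, while $\mathrm{OPT}_{\rm det}=(m-1)/2$.

## 5 Discussion and Conclusions

For homogeneous tasks with $B=m$, optimal deterministic allocation takes a number of operations nearly linear in $n+m$, for any capacities and any number of attacked workers. When $m$ is written in binary, the problem is NP-hard but has a fully polynomial approximation scheme.

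For heterogeneous tasks with optimal aggregation, no capacities and a fixed number of disabled workers, the restriction to one worker per task is unnecessary. Both attack models have efficient approximation schemes, and the deterministic one cannot be made fully polynomial unless P = NP. With one attacked worker, the two values differ by at most $4u_1$.

Three questions remain open for heterogeneous tasks. The first is whether the randomized problem has a fully polynomial scheme. The second is whether a scheme exists with capacities, or with $\tau$ as part of the input. The third concerns attacked workers who submit false labels, which can mislead a jury and are not covered by our analysis.
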